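# A Short Proof of Query-efficient Planning under Linear Realizability of a State-value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider local planning in fixed-horizon Markov decision processes with $A$ actions, horizon $H$ and $d$-dimensional state features. Weisz et al. (2021) proved that their planner TensorPlan, using $\mathrm{poly}((dH/\delta)^A,B)$ simulator queries, comes within $\delta$ of every deterministic policy whose value function is linear in the features with a parameter of norm at most $B$. We give a short proof of this theorem that relies only on the inequalities of Hoeffding and Hadamard. The number of phases of the planner, previously controlled through the eluder dimension, is bounded by evaluating one determinant. The proof applies to the unmodified planner, tolerates the same simulator error, and improves both terms of the original query bound. It also covers misspecified features, which previously required a separate reduction.

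## 1 Introduction

We study planning in a large Markov decision process (MDP) that is accessed through a simulator. Without structural assumptions, a query cost independent of the number of states has to be exponential in the horizon (Kearns et al., 2002). Weisz et al. (2021) showed that a weak assumption suffices when there are few actions: the optimal state-value function need only be linear in given features. More generally, their planner TensorPlan competes with every deterministic policy that has a linear value function.

If expectations could be measured exactly, the planner would be efficient for a simple reason. Its failed guesses produce a nonsingular triangular matrix of rank at most $(d+1)^A$, so it cannot fail more than $(d+1)^A$ times. With sampling errors, the published proof takes five lemmas and three corollaries, and it imports a bound on the eluder dimension from Russo and Van Roy (2014). This suggests the following question:

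> *Can the rank argument be carried out directly on noisy measurements, with no loss in the guarantee?*

We show that it can, and we remove three further parts of the analysis.

1. **One determinant replaces the eluder dimension.** We place all the failed guesses in a single block matrix and apply Hadamard's inequality to it (Lemma A.1). No function classes, potential function, matrix inverses or induction are involved.
2. **No estimate is uniform over parameters.** Each measurement has to be accurate at only two parameter vectors, both fixed before it is taken.
3. **No value is estimated from rollouts.** The real episode is distributed like one more rollout, so it is unlikely to fail a test that many rollouts have passed.
4. **Misspecification needs no auxiliary MDP.** It is one more term in a triangle inequality.

The planner itself is due to Weisz et al. (2021), and so are the ideas behind it: optimism, the product of residuals over actions, and telescoping. Our contribution is the analysis.

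Section 2 defines the problem. Section 3 recalls the planner and states the guarantee (Theorem 3.1). Sections 4 and 5 discuss earlier work and conclude. Appendix A contains the entire proof.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An MDP has a measurable state space $\mathcal S$ and an action set $[A]$ with $A\ge2$. Action $a$ at state $s$ yields a random reward and next state $(R,S')\in[0,1]\times\mathcal S$. We write $r_{sa}=\mathbb E R$ and $P_{sa}f=\mathbb E f(S')$.

An episode has $H\ge1$ stages. The value $v_h^\pi(s)$ is the expected reward that policy $\pi$ collects in stages $h,\dots,H$ from state $s$, and $v_{H+1}^\pi=0$. A deterministic memoryless policy $\pi=(\pi_h)_{h\in[H]}$ satisfies the Bellman equation
$$v_h^\pi(s)=r_{sa}+P_{sa}v_{h+1}^\pi\qquad\text{for }a=\pi_h(s).$$

### 2.1 Featurized MDPs and competitors

The MDP comes with feature maps $\varphi_h:\mathcal S\to\mathbb R^d$ satisfying $\|\varphi_h(s)\|_2\le1$ and $\varphi_{H+1}=0$. Put
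$$v_h(s;\theta)=\langle\varphi_h(s),\theta\rangle,\qquad \Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}.$$
A **competitor with misspecification $\eta\ge 0$** is a deterministic memoryless policy $\pi$ for which some $\theta^\circ\in\Theta$ satisfies $|v_h^\pi(s)-v_h(s;\theta^\circ)|\le\eta$ for all $s$ and $h$.

### 2.2 Local planning

At each stage the planner receives the current state and its features, queries a simulator, and returns an action. It may keep memory within an episode.

A query is a triple $(s,h,a)$ whose state has already been encountered. The simulator draws a fresh pair $(R,S')$ and returns $(R',S',\varphi_{h+1}(S'))$, where $R'$ is $R+\Lambda_{sa}$ clipped to $[0,1]$. The unknown constants $\Lambda_{sa}$ satisfy $|\Lambda_{sa}|\le\lambda$, and $\lambda$ is called the **simulator accuracy**. In particular, $|R'-R|\le\lambda$. The **query cost** of the planner is the worst-case number of queries in an episode.

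**Definition 2.1 (Sound planner).** A planner is $(\delta,B)$-sound with misspecification $\eta$ and simulator accuracy $\lambda$ if, for every featurized MDP and every simulator of that accuracy, the policy $\hat\pi$ it induces satisfies
$$v_1^{\hat\pi}(s_0)\ge v_1^\pi(s_0)-\delta$$
for every initial state $s_0$ and every competitor $\pi$ with misspecification $\eta$.

Every planner is sound if $\delta\ge H$. As in the original analysis, we therefore assume $0<\delta<H$.

**Further notation and tools.** The notation $\tilde O$ hides absolute constants and fixed powers of $\ln(dAH^2(B+1)/\delta)$. Tensor products satisfy $\langle\bigotimes_a u_a,\bigotimes_a w_a\rangle=\prod_a\langle u_a,w_a\rangle$. We use two classical inequalities.

- *Hoeffding's inequality.* The average of $n$ i.i.d. variables in an interval of length $c$ differs from its mean by more than $u$ with probability at most $2e^{-2nu^2/c^2}$.
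- *Hadamard's inequality.* The absolute value of a determinant is at most the product of the Euclidean lengths of its rows.

## 3 Efficient planning over a finite horizon

We first explain the idea. The **residual** of $\theta$ at $(s,h,a)$ is the affine function
$$\ell_{sha}(\theta)=r_{sa}+P_{sa}v_{h+1}(\cdot\,;\theta)-v_h(s;\theta).$$
If $\eta=0$, a competitor's parameter $\theta^\circ$ makes some residual vanish at every $(s,h)$. It is therefore a root of the polynomial $\prod_a\ell_{sha}$.

In phase $i$, the planner guesses the common root $\theta_i$ of its stored polynomials that predicts the largest initial value. It then tries to follow actions with zero residual. If it succeeds, the predictions telescope and it earns the predicted value. Otherwise it finds a new polynomial $p_i$ with $p_i(\theta_i)\ne0$ and stores it.

With exact measurements, the matrix $(p_i(\theta_j))_{ij}$ is lower triangular with nonzero diagonal. It also factors as $XY^\top$, where $X$ and $Y$ have $(d+1)^A$ columns. This bounds its size.

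With noise, the matrix acquires a small strictly upper triangular part $U$. Our observation is that the triangular matrix $(U-XY^\top)/t$ is a Schur complement in
$$\begin{pmatrix}tI&Y^\top\\X&U/t\end{pmatrix}.$$
The determinant of this block matrix is thus known exactly. When $t$ is at the noise level, its rows are short on average, and Hadamard's inequality again bounds the size.

### 3.1 The TensorPlan algorithm

We restate the planner of Weisz et al. (2021), writing each tensor it stores as the polynomial that the tensor represents. It has a tolerance $\varepsilon$ and sample sizes $n_1,n_2,n_3$. Its remaining parameter $\zeta$ serves only to set the sample sizes. Let
$$D=(d+1)^A,\qquad t=\frac{H^A\varepsilon}{2(3B+3)^A},\qquad E_d=\Big\lfloor\frac{3e}{e-1}\,D\ln\big(3+3t^{-2}\big)+1\Big\rfloor. \tag{1}$$
This is the original value of $E_d$. For soundness we need only that $E_d\ge D\ln(1/t)$.

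**ApproxTD$(s,h,n)$.** For each action $a$, query $(s,h,a)$ a total of $n$ times. Let $\Delta_a\in\mathbb R^{d+1}$ be the average of the vectors $(R',\varphi_{h+1}(S')-\varphi_h(s))$. Return the $A$ estimated residuals $\theta\mapsto\langle\Delta_a,(1,\theta)\rangle$.

**Steps and rollouts.** A *step* with parameter $\theta$ at $(s,h)$ obtains $(\bar\ell_a)_a$ from ApproxTD$(s,h,n_2)$ and selects an action minimizing $|\bar\ell_a(\theta)|$. The step *fails* if this minimum exceeds $\delta/(4H)$. A *rollout* of $\theta$ starts at $s_0$ and makes $H$ steps, each time moving to the next state by a fresh query with the selected action.

**Init$(s_0)$.** For phases $\tau=1,\dots,E_d+2$:

1. Choose $\theta_\tau$ maximizing $v_1(s_0;\theta)$ over
$$\mathrm{Sol}_\tau=\Big\{\theta\in\Theta:\ |p_i(\theta)|\le\frac{H^A\varepsilon}{2\sqrt{E_d}}\ \text{ for all }i<\tau\Big\}.$$
2. Run $n_1$ rollouts of $\theta_\tau$. At the first failed step of the phase, say at $(s,h)$, obtain refined estimates $(\hat\ell_a)_a$ from ApproxTD$(s,h,n_3)$ and store $p_\tau=\prod_a\hat\ell_a$.
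3. If no step failed, call the phase *clean* and leave the loop.

Save the last $\theta_\tau$ as $\theta^+$.

**GetAction$(s,h)$.** If $h=1$, first run Init$(s)$. Return the action selected by a step with parameter $\theta^+$ at $(s,h)$.

Ties are broken by a fixed measurable rule, and $\theta_\tau=0$ if $\mathrm{Sol}_\tau$ is empty.

**Theorem 3.1.** *Let $B>0$, $0<\delta<H$ and $\varepsilon=(\delta/(12H^2))^A$. There are $n_1,n_2,n_3$, depending only on $d,A,H,\delta,B$, such that TensorPlan is $(\delta,B)$-sound with misspecification $\eta$ and simulator accuracy $\lambda$ whenever*
$$\lambda+2\eta\le\frac{\varepsilon}{4\sqrt{E_d}},$$
*and its query cost is*
$$\tilde O\left(\frac{A^4(d+1)^A(B+1)^3H^4}{\delta^3}+A^4(d+1)^{2A}(B+1)^2\Big(\frac{12H^2}{\delta}\Big)^{2A}\right). \tag{2}$$

Since some deterministic memoryless policy is optimal, we obtain the following.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, if the optimal value function is uniformly within $\eta$ of $v_h(s;\theta^\circ)$ for some $\theta^\circ\in\Theta$, then TensorPlan is $\delta$-optimal from every initial state.*

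The case $\eta=0$ of Theorem 3.1 contains the main theorem of Weisz et al. (2021, Theorem 4.2). Their bound, in which $d$ and $B$ abbreviate $d+1$ and $B+1$, expands to
$$\tilde O\left(\frac{A^4d^{A+1}B^4H^5}{\delta^4}+\frac{A^5d^{2A}B^2H^4}{\delta^2}\Big(\frac{12H^2}{\delta}\Big)^{2A}\right).$$
In that notation, the two terms of (2) are smaller by factors $dBH/\delta$ and $AH^4/\delta^2$. Their $\varepsilon$ is slightly smaller than ours and $E_d$ is nonincreasing in $\varepsilon$, so every simulator accuracy they allow is allowed here.

Taking $\lambda,\eta\le\varepsilon/(12\sqrt{E_d})$ also gives the guarantee of their Theorem 4.4 on misspecification, with no change to the simulator or to the input $\delta$.

The proof is in Appendix A. Section A.1 shows that a competitor's parameter is never eliminated, and Section A.2 that some phase is clean. Section A.3 bounds the loss of value, and Section A.4 counts the queries.

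## 4 Related work

**Planning with realizable value functions.** The closest work is Weisz et al. (2021), whose overall plan of proof we keep. Weisz et al. (2022) extend their theorem to other realizability assumptions by following the same analysis, and prove an exponential lower bound with polynomially many actions. Amortila et al. (2022) analyze a variant that can consult an expert. They too use coordinatewise concentration, the eluder dimension and an estimate of the value from rollouts. Szepesvári's lecture notes also present TensorPlan through eluder sequences. Optimistic elimination of value functions appears earlier in Wen and Van Roy (2013) and Jiang et al. (2017). Our treatment of rollouts is Angluin's (1988) argument for simulating an equivalence query by random tests.

**Eluder dimension and rank bounds.** A count of order $D\ln(1/t)$, as in Lemma A.1, is due to Russo and Van Roy (2014, Appendix C.2). Their proof converts each violation into a lower bound on a norm defined by an inverse covariance matrix. It then tracks the determinants of these matrices through rank-one updates and solves an implicit inequality. Later treatments use the same potential (Huang et al., 2021; Bakhtiari et al., 2026).

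The exact triangular argument is standard in combinatorics (Babai and Frankl, 1992). Alon (2009) gives rank bounds for perturbed identity matrices, and a recent preprint (arXiv:2612.14876) gives them for perturbed triangular matrices under entrywise hypotheses. We use none of these results and claim no novelty for the count itself. We are not aware of an earlier derivation of it from the block determinant above.

## 5 Conclusions and discussion

The guarantee for TensorPlan follows from scalar concentration, one determinant and a telescoping sum. Realizability enters the analysis of the phases at just one point, to show that $\theta^\circ$ satisfies the stored constraints. This is why simulator error and misspecification can be handled together.

Like the original theorem, ours bounds queries and not computation, since the maximization over $\mathrm{Sol}_\tau$ is nonconvex in general. We have not revisited the lower bound or the reduction for discounted MDPs in Weisz et al. (2021).

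## Appendix A. Proof of Theorem 3.1

Fix an initial state $s_0$ and a competitor $\pi$ with parameter $\theta^\circ$. (If there is no competitor, soundness is vacuous.) Put
$$\kappa=\frac{\delta}{24H},\qquad\beta=\frac{\varepsilon}{8\sqrt{E_d}},\qquad\zeta=\frac{\kappa}{B+1}.$$
In these units, the failure threshold is $6\kappa$, the threshold in $\mathrm{Sol}_\tau$ is $4\beta H^A$, and $\lambda+2\eta\le2\beta$. Since $H^A\varepsilon=(2\kappa)^A$ and $2\kappa<1/12$, we have $\beta\le\kappa/4$ and $\beta\le12^{-A}/8$. Set
$$n_1=\Big\lceil\frac1\zeta\ln\frac{E_d+2}{\zeta}\Big\rceil,\qquad N=(E_d+2)(n_1H+1)+H,\qquad L=\ln\frac{4AN}{\zeta},$$
$$n(u)=\big\lceil(1+2B)^2L/u^2\big\rceil,\qquad n_2=n(\kappa/2),\qquad n_3=n(\beta).$$
Init and the real episode together call ApproxTD at most $N$ times.

### A.1 Concentration bounds

Let $\mathcal E$ be the event that every call ApproxTD$(s,h,n(u))$ estimates every $\ell_{sha}$ to within $\lambda+u$ at two points: $\theta^\circ$, and the parameter in use at the time ($\theta_\tau$ or $\theta^+$).

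Both points are determined before the call. Given the past, each such estimate is an average of i.i.d. variables in an interval of length $1+2B$, with bias at most $\lambda$. Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le4ANe^{-2L}\le\zeta.$$
On $\mathcal E$, all these errors are at most $2\beta+\kappa/2\le\kappa$.

*On $\mathcal E$, the vector $\theta^\circ$ belongs to every $\mathrm{Sol}_\tau$.* Indeed, let $p_i=\prod_a\hat\ell_a$ be stored at $(s,h)$. Each $\hat\ell_a(\theta^\circ)$ is within $\lambda+\beta+2\eta\le3\beta$ of $r_{sa}+P_{sa}v_{h+1}^\pi-v_h^\pi(s)$. The latter lies in $[-H,H]$ and vanishes for $a=\pi_h(s)$. Since $3A\beta\le A\,12^{-A}\le1/72$,
$$|p_i(\theta^\circ)|\le3\beta(H+3\beta)^{A-1}\le3\beta H^Ae^{3A\beta}\le4\beta H^A,$$
as required. The choice of $\theta^+$ as a maximizer now gives
$$v_1(s_0;\theta^+)\ge v_1(s_0;\theta^\circ)\qquad\text{on }\mathcal E. \tag{3}$$

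### A.2 Number of phases

**Lemma A.1.** *Let $0<t\le1$, and let $x_1,\dots,x_m,y_1,\dots,y_m$ lie in the unit ball of $\mathbb R^D$. If*
$$|\langle x_i,y_i\rangle|\ge8t\ \text{ for all }i\qquad\text{and}\qquad\sum_{i<j}\langle x_i,y_j\rangle^2\le mt^2,$$
*then $m\le D\ln(1/t)$.*

*Proof.* Let $X$ and $Y$ be the $m\times D$ matrices with rows $x_i$ and $y_i$. Let $U$ be the strictly upper triangular part of $XY^\top$, and put
$$Z=\begin{pmatrix}tI_D&Y^\top\\X&U/t\end{pmatrix}.$$
Subtracting $X/t$ times the first block row from the second turns the second into $\big(0,\ (U-XY^\top)/t\big)$. Its last block is lower triangular with diagonal entries $-\langle x_i,y_i\rangle/t$. Hence $|\det Z|\ge t^D8^m$.

The squares of the entries of $Z$ sum to at most $D+3m$. Apply Hadamard's inequality to its $D+m$ rows $z_k$, and use $u\le e^{(u^2-1)/2}$:
$$t^D8^m\le\prod_k\|z_k\|_2\le\exp\Big(\frac{(D+3m)-(D+m)}2\Big)=e^m.$$
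Since $8>e^2$, it follows that $e^m\le t^{-D}$. ∎

*On $\mathcal E$, Init ends with a clean phase.* Suppose instead that none of the first $m=E_d+1$ phases is clean. Let $(\Delta_{ia})_a$ be the vectors defining $p_i$. Each has length at most $3$, so
$$x_i=\bigotimes_{a\in[A]}\frac{\Delta_{ia}}3\qquad\text{and}\qquad y_i=\bigotimes_{a\in[A]}\frac{(1,\theta_i)}{B+1}$$
lie in the unit ball of $\mathbb R^D$, and $\langle x_i,y_j\rangle=p_i(\theta_j)/(3B+3)^A$. We check the hypotheses of Lemma A.1 with $t<1$ from (1).

- For each of the $mE_d/2$ pairs $i<j$, the constraint $\theta_j\in\mathrm{Sol}_j$ gives $|\langle x_i,y_j\rangle|\le t/\sqrt{E_d}$. The squares thus sum to at most $mt^2$.
- At the first failed step of phase $i$, every action has $|\bar\ell_a(\theta_i)|>6\kappa$. Both $\bar\ell_a(\theta_i)$ and $\hat\ell_a(\theta_i)$ are within $\kappa$ of the true residual, so $|\hat\ell_a(\theta_i)|>4\kappa$. As $A\ge2$, we get $|p_i(\theta_i)|>(4\kappa)^A\ge4H^A\varepsilon$, and hence $|\langle x_i,y_i\rangle|\ge8t$.

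The lemma gives $E_d+1\le D\ln(1/t)\le E_d$, a contradiction.

### A.3 Value bound

Let $q(\theta)$ be the probability that a rollout of $\theta$ contains a failed step. Given the past, a phase with $q(\theta_\tau)>\zeta$ is clean with probability at most $e^{-\zeta n_1}\le\zeta/(E_d+2)$. So the probability that some such phase is clean is at most $\zeta$.

Given everything that happened in Init, the steps of the real episode are distributed as those of a rollout of $\theta^+$. So the probability that $q(\theta^+)\le\zeta$ and a real step fails is also at most $\zeta$.

Together with Section A.2, these bounds show that the event
$$\mathcal G=\mathcal E\cap\{\text{no step of the real episode fails}\}$$
has probability at least $1-3\zeta$.

Let $(S_h,A_h,R_h)$ be the states, actions and rewards of the real episode, and define
$$W=v_1(s_0;\theta^\circ)-v_1(s_0;\theta^+)-\sum_{h=1}^H\ell_{S_h,h,A_h}(\theta^+).$$
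Given the history up to the choice of $A_h$, the $h$-th summand is the conditional mean of $R_h+v_{h+1}(S_{h+1};\theta^+)-v_h(S_h;\theta^+)$. These quantities telescope to $\sum_hR_h-v_1(s_0;\theta^+)$. Thus the induced policy $\hat\pi$ satisfies
$$\mathbb EW=v_1(s_0;\theta^\circ)-v_1^{\hat\pi}(s_0).$$

On $\mathcal G$, each summand has absolute value at most $6\kappa+\kappa$, so (3) gives $W\le7H\kappa$. On every outcome, each summand is at least $-2B$, so $W\le2B+2BH\le4BH$. Since $\eta\le\beta\le\kappa$,
$$v_1^\pi(s_0)-v_1^{\hat\pi}(s_0)\le\eta+\mathbb EW\le\eta+7H\kappa+12BH\zeta\le20H\kappa<\delta.$$
This proves soundness.

### A.4 Final bound

On every run there are at most $N$ steps, each costing at most $An_2+1$ queries including the move to the next state. There is also at most one refined measurement per phase. The query cost is therefore at most
$$N(An_2+1)+(E_d+2)An_3.$$
Our choices give
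$$N=O\Big(\frac{E_d(B+1)H^2L}{\delta}\Big),\qquad n_2=O\Big(\frac{(B+1)^2H^2L}{\delta^2}\Big),\qquad n_3=O\Big(\frac{(B+1)^2E_dL}{\varepsilon^2}\Big),$$
so the cost is
$$O\Big(\frac{AE_dL^2(B+1)^3H^4}{\delta^3}+\frac{AE_d^2L(B+1)^2}{\varepsilon^2}\Big).$$
Finally, $\ln(1/t)=\ln2+A\ln(36H(B+1)/\delta)$. Hence $E_d=\tilde O(A(d+1)^A)$ and $L=\tilde O(A)$, which yields (2). ∎
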